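# When Does the Higher-Order Infinitesimal Jackknife Converge? Sharp Thresholds for High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order infinitesimal jackknife (HOIJ) of Giordano, Jordan and Broderick replaces the refits of cross validation (CV) and the bootstrap by a Taylor series in the data weights. Its guarantees concern a fixed order, and they leave open whether the series converges. We find sharp convergence thresholds for logistic regression with $N$ observations and $D$ parameters. We assume independent sub-Gaussian covariates with a density, bounded fits, and a well-conditioned Hessian.

For $D=O(N)$ and folds of size $o(N/\log N)$, including leave-one-out, convergence is decided by one scalar equation per deleted observation. With Gaussian covariates, no signal and no penalty, the series converges for every fold when $D/N$ is below an explicit constant $\kappa^*\approx0.29$. Above it, some fold diverges, although the estimator exists up to $D/N=1/2$. For the bootstrap in the unpenalized Gaussian logistic model with fixed nonzero signal, the transition is at $D=(\pi^2\mathcal I/2)N/\log N$, where $\mathcal I$ is the Fisher information orthogonal to the signal. In both regimes, a fixed recombination of the same derivatives converges geometrically on either side of the threshold.

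## 1 Introduction

CV and the bootstrap measure the reliability of a fitted model by fitting it again on reweighted data. When refitting is expensive, one can instead expand the fit in the weights. Giordano, Jordan and Broderick (2019), hereafter GJB, showed how to compute this expansion to any order from one Hessian factorization. They bounded the error at each fixed order, with constants that grow as powers of the dimension. They left dimension dependence, the bootstrap and $K$-fold CV for future work.

The reason to compute higher orders is the hope of approaching the exact refit. Whether this happens depends on the radius of convergence of the series, which fixed-order bounds do not determine. We study this radius for logistic regression, under the sampling and curvature assumptions of Section 4.1, and find two phase transitions.

- **Small folds.** If $D=O(N)$ and folds have size $o(N/\log N)$, convergence is determined by the leverages and margins of the deleted points (Theorem 1). In the Gaussian model the critical leverage is a universal constant $\gamma^*\approx2.474$. Without signal or penalty, this corresponds to $D/N\approx0.29$ (Corollaries 1 and 2).
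- **The bootstrap and a fixed number of folds.** If $D=O(N/\log N)$ and there is no penalty, convergence is determined by the first-order approximation (Theorem 2). The series converges with high probability when $D=o(N/\log N)$. In the Gaussian model with nonzero signal, we find the critical value of $D\log N/N$ (Corollary 3).

Below the thresholds, the error decreases geometrically in the order, with constants independent of the dimension. Above them, the approximations are unbounded as the order grows. Section 5 shows how to restore convergence without computing any new derivative.

## 2 Setup and notation

Given covariates $z_n\in\mathbb R^D$ and labels $y_n\in\{\pm1\}$, let $x_n=y_nz_n$ be the rows of $X$. Put $\psi(u)=1/(1+e^u)$, whose set of poles is $\mathcal P=i\pi(2\mathbb Z+1)$. For a ridge penalty $\lambda\ge0$, the weighted estimator $\hat\theta(w)$ is the real root of

$$G(\theta,w):=N\lambda\theta-\sum_{n=1}^Nw_n\psi(x_n^\top\theta)x_n .$$

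Write $H(\theta,w)=\partial_\theta G(\theta,w)$. At the original fit, set

$$\hat\theta=\hat\theta(1_N),\qquad \hat H=H(\hat\theta,1_N),\qquad \hat u_n=x_n^\top\hat\theta,\qquad h_n=-\psi'(\hat u_n).$$

We call $x_n^\top\theta$ a *margin*. The fit without observation $j$ is $\hat\theta_{-j}$. Unmarked norms are Euclidean or operator norms.

Let $\Delta=w-1_N$. When $\hat H$ is invertible, $G(\theta(t),1_N+t\Delta)=0$ defines a holomorphic function near $t=0$, with $\theta(0)=\hat\theta$.

**Definition 1.** The HOIJ of order $k$ is

$$\hat\theta^{\rm IJ}_k(w)=\sum_{l=0}^k\frac{\theta^{(l)}(0)}{l!}.$$

We denote the radius of convergence of the Taylor series of $\theta(t)$ by $R(w)$.

The HOIJ converges if $R(w)>1$ and is unbounded if $R(w)<1$. We will describe $R(w)$ using the following quantities from the original fit:

$$\dot\theta=\theta'(0)=\hat H^{-1}\sum_n\Delta_n\psi(\hat u_n)x_n,\qquad a_n=x_n^\top\dot\theta,$$

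$$q_n=(\hat H-h_nx_nx_n^\top)^{-1}x_n,\qquad \gamma_n=x_n^\top q_n,\qquad r_n=\hat u_n-\gamma_n\psi(\hat u_n).$$

Here $a_n$ is the first-order change in a margin, and $r_n$ is the Newton approximation to the leave-one-out margin. We call $\gamma_n$ the *leverage*.

## 3 Locating the singularities of the Taylor series

We begin with an informal calculation. If few observations are deleted, the rest of the data should respond almost linearly to each one. The margin of a deleted observation should then approximately solve

$$u=r+b\,\psi(u),\tag{1}$$

with $r=r_n$ and $b=\gamma_n(1-t)$. For real $r$ and $b\ge0$, this equation has a unique real solution $U(r,b)$.

The least squares analogue of (1) is singular only at $b=-1$, so its series in $t$ always converges at $t=1$. For logistic regression, branch points can enter the right half-plane.

**Definition 2.** For $r<2$, let $y\in(0,\pi)$ be the unique solution of $e^{1-r}=(y/\sin y)e^{-y\cot y}$. Define

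$$W=-y\cot y+iy,\qquad b_*(r)=W-2+1/W.$$

For $r\ge2$, set $b_*(r)=-4$. Finally, let $\rho(r,\gamma)=|1-b_*(r)/\gamma|$.

The function $b_*$ is continuous, avoids $[0,\infty)$, and tends to infinity as $r\to-\infty$.

**Lemma 1.** *For $\gamma>0$, the Taylor series of $t\mapsto U(r,\gamma(1-t))$ has radius at least $\rho(r,\gamma)$. Equality holds if $r\le2$.*

A different obstruction arises when many weights change. Even with small leverages, their combined effect can move some margin to a pole of $\psi$. The largest $|a_n|$ should have order $\sqrt{D\log N/N}$, which suggests a transition at $D\asymp N/\log N$. We now make both arguments precise. Proofs not given in the text are in Appendix B.

## 4 Assumptions and formal results

### 4.1 Assumptions

The distribution and dimension may change with $N$, while $c_0,C_0>0$ are fixed. "With high probability" (whp) means with probability tending to one.

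**Assumption 1.** The $x_n$ are IID with a Lebesgue density, and $v^\top x_n$ has sub-Gaussian norm at most $C_0\|v\|$ for every $v$. Also $D\le C_0N$ and $\lambda\le C_0$.

**Assumption 2.** Whp, $\hat\theta$ and all the $\hat\theta_{-j}$ exist in the real ball $\|\theta\|\le C_0$. On that ball, $H(\theta,1_N-e_j)\succeq c_0NI$ for every $j$.

No model for the labels is required. Assumption 2 is automatic when $\lambda$ is bounded below. It also holds in the unpenalized settings of Corollaries 2 and 3.

For explicit thresholds we use the *Gaussian model*. In it, $z_n\sim N(0,I_D)$ and $P(y_n=1\mid z_n)=1-\psi(z_n^\top\theta^*)$, with $\|\theta^*\|=\beta$ fixed.

### 4.2 Controlling the radius

Our upper bounds on the radius rest on the following fact.

**Lemma 2.** *Suppose the $x_n$ are independent with densities. Almost surely, whenever $\hat\theta$ exists and $\hat H$ is invertible, no margin $x_n^\top\theta(t)$ takes a value in $\mathcal P$ for $|t|<R(w)$.*

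It already gives a finite-sample test for divergence.

**Proposition 1.** *Under the conditions of Lemma 2, for every $N$, $D$ and $w$,*

$$R(w)\le\min_n\frac{2|\hat u_n|+8.76}{|a_n|}.$$

*Proof.* A holomorphic function $f$ on the unit disc that omits $0$ and $1$ satisfies $|f'(0)|\le2|f(0)|(|\log|f(0)||+4.38)$. This is Landau's theorem with the constant of Hempel (1979). Apply it to $f(\zeta)=-\exp(x_n^\top\theta(\tau\zeta))$ for each $\tau<R(w)$. ∎

Our first main result shows that (1) gives the correct answer for small folds.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Partition the indices, independently of the data, into folds of size at most $m=o(N/\log N)$. Put $\rho_n=\rho(r_n,\gamma_n)$ and fix $0<\tau<\tau'$. Whp, the following hold for every fold $S$, with $w=1_N-1_S$.*

*(a) If $\rho_n\ge\tau'$ for all $n\in S$, then $R(w)\ge\tau$. If also $\tau>1$, the refit exists and, for all $k\ge0$,*

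$$\|\hat\theta_k^{\rm IJ}(w)-\hat\theta(w)\|\le C\sqrt{m/N}\,\tau^{-k},\qquad \|X(\hat\theta_k^{\rm IJ}(w)-\hat\theta(w))\|_\infty\le C\tau^{-k}.$$

*The constant $C$ depends only on $c_0,C_0,\tau,\tau'$.*

*(b) If some $n\in S$ has $\rho_n\le\tau$ and $r_n\le2$, then $R(w)\le\tau'$.*

The condition $r_n\le2$ is automatic when $\rho_n\le1$. Thus the theorem decides convergence whenever $\min_{n\in S}\rho_n$ is bounded away from one.

### 4.3 The threshold for cross validation

Since $\rho(r,\gamma)<1$ exactly when $|b_*(r)|^2<2\gamma\operatorname{Re}b_*(r)$, define

$$\gamma^*=\min_{r:\ \operatorname{Re}b_*(r)>0}\frac{|b_*(r)|^2}{2\operatorname{Re}b_*(r)}\approx2.474.$$

The minimum occurs near $r=-4.5$, so badly misclassified observations are the first to cause divergence. Decimal values of thresholds are numerical evaluations of the exact definitions.

**Corollary 1.** *Consider the Gaussian model with $D/N\to\kappa\in(0,\infty)$. Suppose the conditions of Theorem 1 hold and $\operatorname{tr}\hat H^{-1}\to\gamma$ in probability. Then*

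$$\min_{\text{folds }S}R(1_N-1_S)\longrightarrow\min_{r\le2}\rho(r,\gamma)\quad\text{in probability}.$$

*The limit exceeds one if $\gamma<\gamma^*$ and is below one if $\gamma>\gamma^*$.*

To express the threshold as a dimension, let $Z\sim N(0,1)$. We show in Appendix B that for each $\gamma>0$ there is a unique $\nu>0$ such that $U=U(\nu Z,\gamma)$ satisfies $\mathbb E[U\psi(U)]=0$. With this $U$, define

$$\mathcal K(\gamma)=1-\mathbb E\frac1{1-\gamma\psi'(U)},\qquad \kappa^*=\mathcal K(\gamma^*)\approx0.29.$$

**Corollary 2.** *Consider the Gaussian model with $\beta=\lambda=0$ and $D/N\to\kappa\in(0,1/2)$, with folds as in Theorem 1. We have $0<\kappa^*<1/2$. If $\kappa<\kappa^*$, then whp the HOIJ converges geometrically to the refit for every fold. If $\kappa>\kappa^*$, then whp it diverges for at least one fold.*

### 4.4 The bootstrap and large folds

**Condition 1.** We have $\lambda=0$ and $D\le C_0N/\log N$. The weights are nonnegative and independent of the data, with average $1-p$ for a fixed $p\in[0,1)$. Whp, $\|\Delta\|^2\le C_0N$ and $\|\Delta\|_\infty=o(\log N)$.

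Bootstrap weights qualify with $p=0$, since their maximum is $O_P(\log N/\log\log N)$. Deleting one of $K$ equal folds gives $p=1/K$. Define

$$\rho^{\rm lin}=\inf\Big\{|t|:\ \hat u_n+\frac{t}{1-pt}\,a_n\in\mathcal P\text{ for some }n\Big\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 and Condition 1 hold. Fix $0<\tau<\tau'<1/p$, where $1/0=\infty$. Whp:*

*(a) If $\rho^{\rm lin}\ge\tau'$, then $R(w)\ge\tau$. If also $\tau>1$, the refit exists and $\|\hat\theta_k^{\rm IJ}(w)-\hat\theta(w)\|\le C\|\dot\theta\|\tau^{-k}$ for all $k$, where $C$ depends only on $p,\tau$.*

*(b) If $\rho^{\rm lin}\le\tau$, then $R(w)\le\tau'$.*

*If $D=o(N/\log N)$, then $\rho^{\rm lin}\ge\tau'$ whp.*

**Corollary 3.** *Consider the Gaussian model with $\beta>0$, $\lambda=0$ and $D\log N/N\to c\in(0,\infty)$. Put $\mathcal I=-\mathbb E\psi'(\beta Z)$. For a bootstrap draw,*

$$R(w)\longrightarrow\pi\sqrt{\frac{\mathcal I}{2c}}\quad\text{in probability}.$$

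*Hence the HOIJ converges whp if $c<\pi^2\mathcal I/2$, and diverges whp if $c>\pi^2\mathcal I/2$. For each of a fixed number $K\ge2$ of equal folds, the critical value of $c$ is*

$$\frac{\pi^2\mathcal I}{2}\cdot\frac{(K-1)(K+1)^2}{K^2}.$$

## 5 Computation

Both criteria can be evaluated before computing any higher derivative. With $P=X\hat H^{-1}X^\top$, the leverage is $\gamma_n=P_{nn}/(1-h_nP_{nn})$. The number $W$ in Definition 2 is the principal Lambert function at $-e^{1-r}$. Evaluating $\rho^{\rm lin}$ requires only the first-order approximation.

When the series diverges, we can change its expansion variable. Following Barvinok (2016), let

$$\varphi_\alpha(z)=\frac{\log(1-\alpha z)}{\log(1-\alpha)},\qquad 0<\alpha<1.$$

Let $c_{lk}$ be the sum of the Taylor coefficients of $\varphi_\alpha^l$ through degree $k$. Define

$$\hat\theta^\alpha_k(w)=\sum_{l=0}^kc_{lk}\frac{\theta^{(l)}(0)}{l!}.$$

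This uses the same derivatives as the HOIJ, and the $c_{lk}$ do not depend on the data.

**Theorem 3.** *In the setting of Theorem 1, there are $\alpha\in(0,1)$, $\tau>1$ and $C$, depending only on $c_0,C_0$, such that whp*

$$\|\hat\theta_k^\alpha(w)-\hat\theta(w)\|\le C\sqrt{m/N}\,\tau^{-k}$$

*for all folds and all $k$. In the setting of Corollary 3, the same conclusion holds with bound $C\|\dot\theta\|\tau^{-k}$ and constants depending only on $c,\beta,p$.*

The rate $\tau$ can be close to one far beyond the thresholds.

## 6 Related work

The closest work is GJB, which extends the first-order theory of Giordano et al. (2019). Debruyne et al. (2008) and Liu et al. (2014) use higher-order expansions for kernel methods. Alaa and van der Schaar (2020) and Prinster et al. (2022) use them for prediction intervals, with guarantees that rely on recovering the leave-one-out fits at infinite order.

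The real form of (1), and the leave-one-out arguments behind it, are due to El Karoui et al. (2013) and, for logistic regression, Sur, Chen and Candès (2019). Rad and Maleki (2020) analyze the Newton approximation $r_n$. Recent results give tight errors for influence functions and Newton steps (Rubinstein and Hopkins, 2025), guarantees for repeated Newton steps (Zou et al., 2025), and asymptotics of influence diagnostics (Cui, 2026). These results concern real weights, whereas a radius of convergence depends on complex ones. To our knowledge, the thresholds above are new.

Equation (1) defines a generalized Lambert function (Mező and Baricz, 2017). The constant $\gamma^*$ is analogous to the classical Laplace limit for the series solution of Kepler's equation.

## 7 Conclusion

Under our assumptions, the HOIJ for logistic regression can recover small-fold refits in proportional dimension, and bootstrap refits in dimension of order $N/\log N$. Each regime has a sharp boundary that can be located from the original fit. We have not determined the boundary for folds of order $N/\log N$ in proportional dimension. Other losses also remain open, as do designs without a density, including those with an intercept.

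## Appendix A: Supporting lemmas

Put $d=\max(D,\sqrt N)$. Constants may depend on all fixed parameters, and $o(\cdot)$ bounds are uniform over observations and folds. We work on the event of Assumption 2, intersected with the standard high-probability events

$$\|X\|\le C\sqrt N,\qquad \max_n\|x_n\|\le C\sqrt d.$$

Consider polynomially many pairs $(j,v)$ in which $v\in\mathbb C^D$ is independent of $x_j$. By a union bound, whp all of them satisfy

$$|x_j^\top v|\le C\sqrt{\log N}\,\|v\|.\tag{2}$$

We also use that each derivative of $\psi$, including $\psi$ itself, is bounded and Lipschitz at any fixed distance from $\mathcal P$.

The *sparse case* is the setting of Theorem 1, and the *dense case* is that of Theorem 2. In the dense case we condition on the weights and replace $\Delta$ by the centered vector $\Delta+p1_N$. Since $\lambda=0$, this leaves $\dot\theta$ unchanged. The original weights at time $t$ equal $(1-pt)(1_N+s\Delta)$ with $s=t/(1-pt)$, and the scalar factor does not affect the root.

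**Lemma 3.** *Let $f_N$ be holomorphic on a disc centered at zero and omit $\mathcal P$. Suppose $f_N\to f$ uniformly near zero, with $f(0)$ real. Then $f$ extends holomorphically to the disc and omits $\mathcal P$.*

*Proof.* The family omits two values, so it is normal by Montel's theorem. Convergence at zero excludes the limit $\infty$. Any subsequential limit therefore extends $f$. It is either a real constant or, by Hurwitz's theorem, omits $\mathcal P$. ∎

Call a solution $u$ of (1) *$\eta$-regular* if $\operatorname{dist}(u,\mathcal P)\ge\eta$ and $|1-b\psi'(u)|\ge\eta$.

**Lemma 4.** *Fix $C$ and $\tau<\tau'$. There is $\eta>0$ such that $U(r,\gamma(1-t))$ is $\eta$-regular whenever $0<\gamma\le C$, $\rho(r,\gamma)\ge\tau'$ and $|t|\le\tau$. Also, $U(r,\cdot)$ is holomorphic and $\eta$-regular on a neighborhood of $[0,C]$ that does not depend on $r$.*

*Proof.* If $|r|$ is large or $\gamma$ is small, $u\mapsto r+b\psi(u)$ is a $\frac12$-contraction on a disc about $r$ that stays away from $\mathcal P$. The remaining parameters form a compact set. On it, $U$ avoids $\mathcal P$ by the proof of Lemma 1. Differentiating (1) gives $(1-b\psi'(U))\partial_bU=\psi(U)\ne0$. The implicit function theorem makes $U$ continuous in all parameters, and compactness proves the first claim.

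The second claim follows from the quantitative implicit function theorem, since $1-b\psi'(U)\ge1$ for real $b\ge0$. ∎

**Lemma 5.** *Let $X^B$ differ from $X$ only in the rows $B$, and mark its fitted quantities with a superscript $B$. Suppose both matrices have norm at most $C\sqrt N$, fits in the ball of Assumption 2, and Hessians at least $c_0NI$ on that ball. Put*

$$e_B=\sqrt{|B|}\,(\|X_B\|+\|X^B_B\|)/N,\qquad \Lambda=\|\Delta\|_\infty+\|a\|_\infty+\|X^B\dot\theta\|_\infty .$$

*Then $\|\hat\theta-\hat\theta^B\|\le Ce_B$ and $\|\dot\theta-\dot\theta^B\|\le Ce_B\Lambda$.*

*Proof.* The modified estimating function has norm at most $Ne_B$ at $\hat\theta$. Strong convexity gives the first bound. Next,

$$\hat H^B(\dot\theta-\dot\theta^B)=(\hat H^B-\hat H)\dot\theta+\sum_n\Delta_n\big[\psi(\hat u_n)x_n-\psi(\hat u_n^B)x_n^B\big].$$

Rows in $B$ contribute at most $CNe_B\Lambda$ in norm. The other rows contribute at most $C\Lambda\|X\|\,\|X(\hat\theta-\hat\theta^B)\|$, which has the same bound. ∎

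Deleting a row amounts to replacing it by zero. In particular, $\|\hat\theta-\hat\theta_{-j}\|\le C\sqrt d/N$. Write $\hat H_{-j}=H(\hat\theta_{-j},1_N-e_j)$.

**Lemma 6.** *Whp, for all $j$,*

$$\|q_j\|\le C\sqrt d/N,\qquad \max_{n\ne j}|x_n^\top q_j|\le C\sqrt{\log N/N},\qquad \gamma_j=x_j^\top\hat H_{-j}^{-1}x_j+o(1).$$

*In the sparse case, whp the off-diagonal part of $P_{S'S'}$ has norm $o(1)$, for every fold $S$ and every $S'=S\cup\{j\}$.*

*Proof.* The first bound follows from Assumption 2. By (2), the second holds for $q_j^\circ=\hat H_{-j}^{-1}x_j$. Let $f_n=\psi'(\hat u_n)-\psi'(x_n^\top\hat\theta_{-j})$, so that $\|f\|\le C$ by Lemma 5. Then

$$q_j-q_j^\circ=(\hat H-h_jx_jx_j^\top)^{-1}\sum_{n\ne j}f_n(x_n^\top q_j^\circ)x_n$$

has norm at most $C\sqrt{\log N}/N$. This proves the other two bounds.

Let $Q$ be the off-diagonal part of $P$. Since $P_{nj}=x_n^\top q_j/(1+h_j\gamma_j)$, its entries are $O(\sqrt{\log N/N})$. Also $\|Q\|\le C$. If $S$ includes indices independently with probability $\delta$, Tropp (2008, Theorem 1.1) implies, for $\ell\ge2\log N$,

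$$(\mathbb E\|Q_{SS}\|^\ell)^{1/\ell}\le C\Big(\ell\max_{n,j}|Q_{nj}|+\sqrt{\delta\ell}\,\|Q\|\Big).$$

With $\ell=4\log N$ and $\delta\le m/N$, the right side is $o(1)$. Markov's inequality gives an $o(1)$ bound with failure probability at most $N^{-4}$.

By exchangeability, we may permute the fold labels at random. Conditioning on $|S|=\delta N$ costs a factor of at most $N+1$, and there are at most $N$ folds. Finally, adding $j$ adds a row and column of norm $O(\sqrt{m\log N/N})=o(1)$. ∎

**Lemma 7.** *Assume only Assumption 1 and $D\le C_0N/\log N$. Let $\omega\in\mathbb R^N$ be deterministic, with $\|\omega\|^2\le CN$ and $\|\omega\|_\infty=o(\log N)$. Whp:*

*(a) $\|\sum_n|\omega_n|x_nx_n^\top\|\le CN$.*

*(b) Uniformly on a fixed real ball, the sums $\sum_n\omega_n\log(1+e^{-x_n^\top\theta})$ and $\sum_n\omega_n\psi'(x_n^\top\theta)x_nx_n^\top$ are within $o(N)$ of their means.*

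*(c) $\|\sum_n\omega_nf_nx_nx_n^\top\|=o(N)$, uniformly over complex $f$ with $\|f\|_\infty\le C$ and $\|f\|^2\le CN/\log N$.*

*Proof.* Let $F:\mathbb R^2\to\mathbb R$ satisfy $|F(s)-F(s')|\le C(1+\|s\|+\|s'\|)\|s-s'\|$. Fix bounded $\theta,v$. By Bernstein's inequality, $\sum_n\omega_nF(x_n^\top\theta,x_n^\top v)$ deviates from its mean by $\epsilon N$ with probability at most $2\exp(-c_\epsilon N/(1+\|\omega\|_\infty))$. The same holds with $|\omega|$. This permits a union bound over any net of size $e^{O(D)}$.

A $\frac14$-net of the sphere gives (a). By (a) and Cauchy–Schwarz, the sums above are $CN$-Lipschitz in $(\theta,v)$. Arbitrarily fine fixed nets therefore give uniform deviations $o(N)$. This covers the first sum in (b).

For the matrix claims, take a unit vector $v$ and split

$$(x_n^\top v)^2=\min\{(x_n^\top v)^2,L\}+((x_n^\top v)^2-L)_+.$$

The second part, weighted by $|\omega_n|$, sums to at most $Ce^{-L/C}N+o(N)$. In (b), the first part is covered by the uniform bound above. In (c), we may replace the coefficients by their absolute values, and the first part contributes at most $L\|\omega\|\|f\|=o(N)$. Let $L\to\infty$. ∎

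**Lemma 8.** *In the dense case, $\|\dot\theta\|=O_P(\sqrt{d/N})$. Let $\dot\theta_{-j}$ be the derivative for the data without row $j$. Whp,*

$$\max_j\|\dot\theta-\dot\theta_{-j}\|\le o(d^{-1/2})(1+\|a\|_\infty),\qquad \|a\|_\infty\le C\sqrt{\log N}\,\|\dot\theta\|+o(1).$$

*Proof.* For a uniformly permuted centered vector $\Delta$ and fixed vectors $g_n$,

$$\mathbb E\Big\|\sum_n\Delta_ng_n\Big\|^2\le\frac{\|\Delta\|^2}{N-1}\sum_n\|g_n\|^2.\tag{3}$$

Exchangeability and (3) give the first claim. Lemma 5 gives the second, since $(1+\|\Delta\|_\infty)d/N\to0$. Finally, (2) gives

$$|a_j|\le C\sqrt{\log N}\,\|\dot\theta_{-j}\|+C\sqrt d\,\|\dot\theta-\dot\theta_{-j}\|.$$

Take the maximum over $j$ and absorb the term $o(1)\|a\|_\infty$. ∎

We now prove the main technical lemma. Fix $\varphi$ holomorphic near the closed unit disc, with $\varphi(0)=0$. Let $w(\zeta)=1_N+\varphi(\zeta)\Delta$, and let $\vartheta(\zeta)$ be the root of $G(\cdot,w(\zeta))$ that starts at $\hat\theta$. For fixed $\eta\in(0,1)$ and $M$, define *reference margins* as follows.

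- **Sparse case.** Put $v_n=U(r_n,\gamma_nw_n(\zeta))$, which equals $\hat u_n$ for $n\notin S$. The reference is *admissible* if every $v_n$ is holomorphic and $\eta$-regular on the closed unit disc.
- **Dense case.** Put $v_n=\hat u_n+\varphi(\zeta)a_n$. The reference is *admissible* if every $v_n$ stays at distance at least $\eta$ from $\mathcal P$ on that disc, and $\|\dot\theta\|\le M/\sqrt{\log N}$.

**Lemma 9.** *Whp, whenever the reference is admissible, $\vartheta$ is holomorphic on $|\zeta|<1$ and $H(\vartheta,w)$ is invertible there. Uniformly on that disc,*

$$\max_n|x_n^\top\vartheta-v_n|=o(1).$$

*Moreover,*

$$\|\vartheta-\hat\theta\|\le C\sqrt{m/N}\quad\text{(sparse)},\qquad \|\vartheta-\hat\theta-\varphi\dot\theta\|\le o(1)\|\dot\theta\|\quad\text{(dense)}.\tag{4}$$

*Proof.* For $j\ge1$, let $G_j$ and $H_j$ omit observation $j$. For $j=0$, omit nothing.

**Step 1: invertibility.** Define

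$$A_j=N\lambda I-\sum_{n\ne j}w_n\psi'(v_n)x_nx_n^\top .$$

We claim that $\|A_j^{-1}\|\le C/N$.

In the sparse case, $A_j=\hat H+X_{S'}^\top EX_{S'}$ with $E$ bounded and diagonal. Here $S'=S\cup\{j\}$, or $S'=S$ if $j=0$. The diagonal entries of $I+P_{S'S'}E$ are

$$\frac{1-\gamma_nw_n\psi'(v_n)}{1+h_n\gamma_n}\quad(n\ne j),\qquad \frac1{1+h_j\gamma_j}\quad(n=j).$$

They are bounded away from zero, and the off-diagonal part is $o(1)$ by Lemma 6. The Woodbury identity proves the claim.

In the dense case,

$$A_0-\hat H=\varphi\sum_n\Delta_nh_nx_nx_n^\top+\sum_nw_n[\psi'(\hat u_n)-\psi'(v_n)]x_nx_n^\top .$$

The first sum is $o(N)$ by Lemma 7(b), since $\Delta$ is centered. The bracket is at most $C\min(1,|a_n|)$ in modulus, and $\|a\|^2\le CN/\log N$. Thus Lemma 7(c) makes the second sum $o(N)$. Omitting one term changes $A_0$ by at most $C|w_j|d=o(N)$. The claim follows.

Consider the convex sets

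$$\mathcal T_j(\epsilon)=\{\theta\in\mathbb C^D:\ |x_n^\top\theta-v_n|\le\epsilon\text{ for all }n\ne j\}.$$

Since $\|\sum_n|w_n|x_nx_n^\top\|\le CN$, a small enough fixed $\epsilon$ gives

$$\|I-A_j^{-1}H_j(\theta,w)\|\le\tfrac12\qquad\text{on }\mathcal T_j(3\epsilon).\tag{5}$$

Hence $\theta\mapsto\theta-A_j^{-1}G_j(\theta,w)$ is $\frac12$-Lipschitz there.

Suppose $\theta_0\in\mathcal T_j(2\epsilon)$ and $\|G_j(\theta_0,w)\|=o(N/\sqrt d)$. Iterating this map from $\theta_0$ produces a root within $o(d^{-1/2})$ of $\theta_0$. The iterates stay in $\mathcal T_j(3\epsilon)$ because $\|x_n\|\le C\sqrt d$. If $\theta_0$ is holomorphic in $\zeta$, then so is the root.

Let $\varrho\in(0,1]$ be the largest radius on which $\vartheta$ is holomorphic and belongs to $\mathcal T_0(\epsilon)$. We now work on $|\zeta|<\varrho$ and write $u_n=x_n^\top\vartheta$. Implicit differentiation gives $\|\vartheta'\|\le C$ there.

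**Step 2: the bounds (4).** In the sparse case,

$$\hat H(\vartheta-\hat\theta)=\sum_n\big[w_n\psi(u_n)-\psi(\hat u_n)+h_n(u_n-\hat u_n)\big]x_n.$$

The bracket is bounded for $n\in S$, and is at most $C\epsilon|u_n-\hat u_n|$ otherwise. Therefore $\|\vartheta-\hat\theta\|\le C\sqrt{m/N}+C\epsilon\|\vartheta-\hat\theta\|$. This gives (4) for small $\epsilon$.

In the dense case, write $\psi(v_n)-\psi(\hat u_n)=(f_n-h_n)\varphi a_n$, where $|f_n|\le C\min(1,|a_n|)$. Then

$$G(\hat\theta+\varphi\dot\theta,w)=-\varphi\sum_n(w_nf_n-\varphi\Delta_nh_n)x_nx_n^\top\dot\theta.$$

By Lemma 7, its norm is $o(N)\|\dot\theta\|$. Both $\vartheta$ and $\hat\theta+\varphi\dot\theta$ lie in $\mathcal T_0(\epsilon)$, so (5) gives (4).

**Step 3: removing one observation.** Fix $j\ge1$. Set $\xi=w_j\psi(u_j)$ and $\theta_0=\vartheta-\xi q_j$. By Lemma 6, $\theta_0\in\mathcal T_j(2\epsilon)$. Since $G_j(\vartheta,w)=\xi x_j$,

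$$G_j(\theta_0,w)=\xi\sum_{n\ne j}(h_n-\bar h_n)(x_n^\top q_j)x_n,\qquad \bar h_n=-w_n\int_0^1\psi'(u_n-s\xi x_n^\top q_j)\,ds.$$

In the sparse case, (4) and $\|Xq_j\|\le C$ give $\|h-\bar h\|\le C\sqrt m$. The residual is therefore at most $C\sqrt{m\log N}$. In the dense case, Lemma 7(a) bounds it by $C|\xi|N\|q_j\|=o(\sqrt d\log N)$. Both bounds are $o(N/\sqrt d)$.

Step 1 now supplies a holomorphic root $\vartheta_j$ of $G_j$ with

$$u_j=x_j^\top\vartheta_j+\gamma_jw_j\psi(u_j)+o(1),\qquad \|\vartheta_j-\vartheta\|\le N^{-1/4}.\tag{6}$$

At $\zeta=0$ the iteration is real, so $\vartheta_j(0)=\hat\theta_{-j}$. In particular,

$$r_j=x_j^\top\hat\theta_{-j}+o(1).\tag{7}$$

**Step 4: independence.** Using only the data without row $j$, form the Taylor series in $\zeta$ of the root that starts at $\hat\theta_{-j}$. Let $\tilde\vartheta_j(\zeta)$ be its sum when it exists, and zero otherwise. This vector is independent of $x_j$. It equals $\vartheta_j(\zeta)$ on $|\zeta|<\varrho$, even though $\varrho$ depends on $x_j$.

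Apply (2), for every $j$, every fold, and every $\zeta$ in the unit disc on a grid of mesh $1/N$, to

$$\tilde\vartheta_j-\hat\theta_{-j}\quad\text{(sparse)},\qquad \tilde\vartheta_j-\hat\theta_{-j}-\varphi\dot\theta_{-j}\quad\text{(dense)}.$$

For $|\zeta|<\varrho$, these vectors have norm $o(1/\sqrt{\log N})$, by (4), (6) and Lemma 8. Their products with $x_j$ are therefore $o(1)$.

In the sparse case, (6) and (7) become $u_j-r_j-\gamma_jw_j\psi(u_j)=o(1)$. The point $v_j$ is an $\eta$-regular exact solution, and $|u_j-v_j|\le\epsilon$. For small $\epsilon$, this forces $u_j-v_j=o(1)$.

In the dense case, $\gamma_jw_j=o(1)$. Equations (6) and (7) and Lemma 8 give $u_j=\hat u_j+\varphi a_j+o(1)=v_j+o(1)$.

Both $u_j$ and $v_j$ are $C\sqrt N$-Lipschitz in $\zeta$. The estimate thus extends from the grid to all of $|\zeta|<\varrho$.

**Step 5: continuation.** Suppose $\varrho<1$. Then $\vartheta$ extends continuously to $|\zeta|=\varrho$. There it lies in $\mathcal T_0(\epsilon/2)$ and has an invertible Hessian. The implicit function theorem extends it to a larger disc within $\mathcal T_0(\epsilon)$, contradicting maximality. ∎

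## Appendix B: Omitted proofs

### Proof of Lemma 1

With $z=u-r$, equation (1) reads $b=B(z):=z(1+e^{r+z})$.

The entire function $B$ has no finite asymptotic value. Indeed, if $B$ were bounded along a path to infinity, then $1+e^{r+z}\to0$ along it. This would confine the path to a neighborhood of a single zero. Hence a local inverse of $B$ continues through any simply connected domain free of critical values. On a disc centered at $\gamma$, the continuation of $U$ avoids $\mathcal P$: a pole would force $b=0$, where that continuation is real.

Writing $V=1+z$, the critical points and values are given by

$$Ve^V=-e^{1-r},\qquad b=V-2+1/V.$$

A nonreal solution $V=\xi+iv$ has $\xi=-v\cot v$ and $v/\sin v>0$. Thus either $r<2$ and $V\in\{W,\overline W\}$, or $|v|>2\pi$.

**The case $r\ge2$.** Real solutions have $V<0$, so $b\le-4$. Nonreal solutions have $e^\xi<e^{-1}/(2\pi)$, so $\operatorname{Re}b<-4$. This proves the lower bound.

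At $r=2$, $B$ is strictly increasing on $\mathbb R$, with $B(-2)=-4$ and $B'(-2)=0$. Its real inverse cannot be holomorphic at $-4$, so equality holds.

**The lower bound for $r<2$.** There are no real critical points. The pair $W,\overline W$ has the largest real part among the solutions. To see this, suppose another solution has $\xi\ge\operatorname{Re}W$. Then $|V|\le|W|$. Since $|v|>2\pi>y$, this forces $\operatorname{Re}W<0$. But then $|W|^2\le1+\pi^2<|V|^2$, a contradiction.

Put $A(\xi)=e^{2(1-r-\xi)}$, which equals $|V|^2$ at a solution, and put $g=2+\gamma$. The squared distance from $\gamma$ to the corresponding critical value is

$$F(\xi)=A-2g\xi+\frac{4\xi^2-2g\xi+1}{A}+g^2-2.$$

Differentiation gives

$$F'(\xi)=-\frac2A(A+2\xi+1)(A-2\xi+1+\gamma).$$

This is nonpositive wherever $A\ge\xi^2$. For $r<2$, that set is an interval containing the real parts of all solutions. Therefore $b_*(r)$ is a closest critical value to $\gamma$, which proves the lower bound.

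**The upper bound for $r<2$.** We have $0<\operatorname{Im}b_*<\pi$, while critical values other than $b_*,\bar b_*$ have $|\operatorname{Im}b|>\pi$. The real inverse of $B$ thus extends to the strip $|\operatorname{Im}b|<\operatorname{Im}b_*$.

Along the segment $z=\operatorname{Re}W-1+iv$, for $0\le v<y$,

$$\frac{d}{dv}\operatorname{Im}B(z)=1-\cos y\cos v-\frac vy\sin y\sin v\ \ge\ 1-\cos(y-v)>0.$$

The image of this segment stays in the strip and tends to $b_*$. Along the image, the inverse therefore tends to the critical point $W-1$.

An extension to a disc centered at $\gamma$ and containing $b_*$ would agree with this inverse on the intersection of the disc and the strip. It would then violate $B'(z(b))z'(b)=1$ at $b_*$. ∎

### Proof of Lemma 2

Almost surely, any $D$ or fewer rows are linearly independent. Also, almost surely no $\theta$ has $D+1$ margins in $\mathcal P$. Indeed, prescribing $D$ such margins leaves countably many nonzero imaginary vectors $\theta$. For each, another row has probability zero of giving a pole.

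The identity $G(\theta(t),1_N+t\Delta)=0$ holds meromorphically on $|t|<R(w)$. Suppose some margins lie in $\mathcal P$ at $t_0$. The Taylor coefficients are real, so $t_0$ is not real, and no weight vanishes at $t_0$. The singular terms of $G$ then multiply linearly independent rows and cannot cancel. This is a contradiction. ∎

### Proof of Theorem 1

For (a), Lemma 4 lets us apply Lemma 9 with $\varphi(\zeta)=\tau\zeta$. On $|t|<\tau$ we obtain $\|\theta(t)-\hat\theta\|\le C\sqrt{m/N}$ and $\|X(\theta(t)-\hat\theta)\|_\infty\le C$.

If $\tau>1$, then $\theta(1)$ is a real stationary point of a convex objective with an invertible Hessian. It is therefore the unique refit. Cauchy's coefficient estimates give the error bounds.

For (b), note that $\gamma_n\le C$, so all $\rho_n$ exceed a positive constant. By Lemma 9, on a high-probability event and a fixed small disc,

$$x_n^\top\theta(t)-U(r_n,\gamma_n(1-t))=o(1)\qquad(n\in S).$$

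Suppose (b) fails on this event for infinitely many $N$, and select offending datasets, folds and indices. The conditions $\rho_n\le\tau$ and $r_n\le2$ keep $r_n$ bounded and $\gamma_n$ away from zero. Pass to a subsequence on which $(r_n,\gamma_n)\to(r,\gamma)$.

By Lemmas 2 and 3, $U(r,\gamma(1-t))$ is holomorphic on $|t|<\tau'$. This contradicts Lemma 1, since $r\le2$ and $\rho(r,\gamma)\le\tau$. ∎

### Proof of Corollary 1

Rotate so that $\theta^*=\beta e_1$. Then $x_n=(g_n,x_n^\perp)$, where $x_n^\perp$ is standard Gaussian and independent of $g_n$. The density of $g_n$ is the standard normal density times $2\psi(-\beta g)$.

Quadratic forms in $x_j$ equal the same forms in $z_j$. Gaussian concentration and Lemma 6 therefore give $\gamma_j=\operatorname{tr}\hat H_{-j}^{-1}+o(1)$, uniformly whp.

With $f$ as in the proof of Lemma 6, the nuclear norm of $\hat H-\hat H_{-j}$ is at most $Cd(1+\|f\|_1)\le CN^{3/2}$. The traces of the inverses thus differ by $O(N^{-1/2})$. Hence $\max_j|\gamma_j-\gamma|\to0$ in probability.

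By Theorem 1, it remains to show that each fixed open interval contains some $r_j$ whp. First, $\|\hat\theta\|$ is bounded below whp, because

$$\sqrt{ND}/C\le\tfrac12\Big\|\sum_nx_n\Big\|=\|G(0,1_N)\|\le CN\|\hat\theta\|.$$

Now replace a fixed finite set $B$ of rows by independent copies. By Lemma 5, (2) and (7), $r_j=x_j^\top\hat\theta^B+o(1)$ for $j\in B$. Given $\hat\theta^B$, the leading terms are independent. Each has probability bounded below of falling in the middle half of the interval. Let $N\to\infty$ and then $|B|\to\infty$. ∎

### Proof of Corollary 2

We use three results of Sur, Chen and Candès (2019) for this model with $0<\kappa<1/2$.

1. Outside an event of exponentially small probability, the fit has bounded norm and the Hessian divided by $N$ is bounded below on any given fixed ball.
2. The following system has a unique positive solution $(\nu,\gamma)$:
$$\kappa=1-\mathbb E\,\partial_rU(\nu Z,\gamma),\qquad \kappa\nu^2=\mathbb E\big(U(\nu Z,\gamma)-\nu Z\big)^2.$$
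3. $\operatorname{tr}\hat H^{-1}\to\gamma$ in probability.

The first result and a union bound give Assumption 2. By Corollary 1, it suffices to compare $\gamma$ with $\gamma^*$.

Given the first equation, Gaussian integration by parts turns the second into $\mathbb E[U\psi(U)]=0$. We show that this determines $\nu$ from $\gamma$. Write $Q(r)=U(r,\gamma)\psi(U(r,\gamma))$. For $0\le r\le\gamma/2$, we have $Q(r)+Q(-r)>0$.

For $r>\gamma/2$, put $u_+=U(r,\gamma)$, $u_-=-U(-r,\gamma)$ and $\sigma=1-\psi$. Then $r=u_-+\gamma\sigma(u_-)$. Concavity of $\sigma$ on $[0,\infty)$ gives

$$u_-/u_-'=u_-+\gamma u_-\sigma'(u_-)<r<u_+\le u_+/u_+'.$$

Consequently $-Q(-r)/Q(r)=(u_-/u_+)\,\sigma(u_-)/\psi(u_+)$ increases from zero to infinity. So $Q(r)+Q(-r)$ changes sign exactly once, at some $r_0>0$. The integral

$$\int_0^\infty[Q(r)+Q(-r)]\,e^{(r_0^2-r^2)/(2\nu^2)}\,dr$$

is then strictly decreasing in $\nu$, from positive to negative values. Its zero is unique and depends continuously on $\gamma$.

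The system therefore reduces to $\kappa=\mathcal K(\gamma)$. The function $\mathcal K$ is continuous, satisfies $0<\mathcal K(\gamma)\le\gamma/(4+\gamma)$, and takes each value in $(0,1/2)$ exactly once. Taking $y=5\pi/6$ in Definition 2 shows that $\gamma^*<3$, so $\kappa^*<1/2$. By the intermediate value theorem, $\gamma-\gamma^*$ has the same sign as $\kappa-\kappa^*$. ∎

### Proof of Theorem 2

By Lemma 8, it suffices to work on $\|\dot\theta\|\le M/\sqrt{\log N}$ and finally let $M\to\infty$. Then $\|a\|_\infty$ is bounded whp. Put $s(t)=t/(1-pt)$.

For (a), take $\varphi(\zeta)=s(\tau\zeta)$. If $|a_n|$ is sufficiently small, then $|\operatorname{Im}v_n|\le1$. Otherwise, the distance from $v_n$ to a pole is $|a_n||\varphi-s_0|$, where $s_0$ lies outside $s(\{|t|<\tau'\})$. This distance is bounded below, so the reference is admissible. Lemma 9 and Cauchy's estimates finish the proof as in Theorem 1.

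For (b), Lemma 9 applies on a fixed small disc, since $\|a\|_\infty$ is bounded. Suppose (b) fails on its event for infinitely many $N$. Select $n$ and $t_N$ with $|t_N|\le(\tau+\tau')/2$ and $\hat u_n+s(t_N)a_n\in\mathcal P$. Taking real parts shows that $\hat u_n$ is bounded.

Along a subsequence, $x_n^\top\theta(t)$ thus converges near zero to a function $u+s(t)a$ that takes a value in $\mathcal P$ within $|t|<\tau'$. This contradicts Lemmas 2 and 3.

If $D=o(N/\log N)$, Lemma 8 gives $\|a\|_\infty\to0$ in probability. This proves the last claim. ∎

### Proof of Corollary 3

Use the coordinates from the proof of Corollary 1. The population objective is minimized at $\theta^*$ and is uniformly strongly convex on the ball of radius $\beta+1$. Deleting a row changes the empirical objective and Hessian there by $o(N)$. Lemma 7(b) therefore gives Assumption 2 and $\|\hat\theta-\theta^*\|\to0$ in probability.

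It also shows that $\hat H/N$ is within $o_P(1)$ of the population Hessian at $\theta^*$. That matrix is diagonal, and its last $D-1$ diagonal entries equal $\mathcal I$.

**The size of the derivative.** Let $v=\lim\|\Delta\|^2/N$ for the centered weights. Thus $v=1$ for the bootstrap and $v=(K-1)/K^2$ for a fold.

By (3), replacing $\psi(\hat u_n)$ by $\psi(\beta g_n)$ in $\hat H\dot\theta$ causes an error $o_P(\sqrt{ND})$. After this replacement, the first coordinate is $O_P(\sqrt N)$. Given the $g_n$, the other coordinates are independent centered Gaussians with variance

$$\sum_n\Delta_n^2\psi(\beta g_n)^2=Nv\mathcal I\,(1+o_P(1)).$$

Here we used the information identity $\mathbb E\psi(\beta g_n)^2=\mathcal I$. It follows that the first coordinate of $\dot\theta$ is $o_P(\|\dot\theta\|)$, and that

$$\sqrt{2\log N}\,\|\dot\theta\|\longrightarrow A:=\sqrt{2cv/\mathcal I}.$$

By Lemma 8, $a_j=x_j^\top\dot\theta_{-j}+o_P(1)$ uniformly in $j$. A Gaussian union bound gives $\|a\|_\infty\le A+o_P(1)$.

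**Attaining the extreme slope.** Fix $u\in\mathbb R$ and a small $\epsilon>0$. Replace a set $B$ of $\lfloor N^{1-\epsilon}\rfloor$ rows by independent copies. Lemmas 5 and 8 and (2) give, uniformly for $j\in B$,

$$\hat u_j=x_j^\top\hat\theta^B+o_P(1),\qquad a_j=x_j^\top\dot\theta^B+o_P(1).$$

Condition on $X^B$, so that the leading pairs are independent. With probability $N^{-(1-\epsilon)^2+o(1)}$, the vector $x_j^\perp$ contributes at least $(1-\epsilon)A$ to the slope and $o(\sqrt{\log N})$ to the margin.

To place the margin within $\epsilon$ of $u$, the coordinate $g_j$ must then lie in an interval of length bounded below, at distance $o(\sqrt{\log N})$ from zero. This has probability $N^{-o(1)}$ and changes the slope by $o(1)$. Since $(1-\epsilon)^2<1-\epsilon$, whp some $j\in B$ satisfies both requirements.

**The radius.** The points $s$ with $\hat u_n+sa_n\in\mathcal P$ therefore have $|\operatorname{Im}s|\ge\pi/A-o_P(1)$. They also approach every given point of the line $\operatorname{Im}s=\pi/A$.

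The image of $|t|\le\tau$ under $s(t)$ is a disc with real center and radius $\tau/(1-p^2\tau^2)$. By Theorem 2, $R(w)$ converges to the solution $\tau\in(0,1/p)$ of

$$\frac{\tau}{1-p^2\tau^2}=\frac\pi A.$$

Taking $p=0$ gives the bootstrap limit. Taking $p=1/K$ and $\tau=1$ gives the critical value for folds. ∎

### Proof of Theorem 3

Take $\alpha=1-e^{-L}$ and $\tau=(1-e^{-L-1})/\alpha>1$. For $|z|\le\tau$, we have $e^{-L-1}\le|1-\alpha z|\le2$ and $|\arg(1-\alpha z)|\le\pi/2$. Thus $\varphi_\alpha(z)$ lies within $2/L$ of $[0,1]$.

In the sparse case, use $\varphi(\zeta)=\varphi_\alpha(\tau\zeta)$. For a large fixed $L$, the second part of Lemma 4 makes the reference admissible for every fold.

In the setting of Corollary 3, use $\varphi(\zeta)=s(\varphi_\alpha(\tau\zeta))$. Whp, $\sqrt{2\log N}\|\dot\theta\|$ and $\|a\|_\infty$ are at most $A+1$. A large fixed $L$ then gives $|\operatorname{Im}v_n|\le1$, so this reference is also admissible.

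Finally, $\hat\theta_k^\alpha(w)$ is the degree-$k$ Taylor polynomial of $\theta(\varphi_\alpha(z))$ evaluated at $z=1$, and $\varphi_\alpha(1)=1$. Lemma 9 and Cauchy's estimates give the stated bounds. ∎
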